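# A SHORT PROOF OF THE ORACLE PROPERTY FOR PARTIALLY OVERLAPPING MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Adaptive composite M-estimation (ACME) fits several regression models at once, penalizing the coefficients and their differences across models. We give a short, self-contained proof of its oracle property, stated by Shin, Fine, and Liu (2016), for all three of their penalty classes. The proof rests on one observation: the localized loss, minus its tangent plane, is convex and nonnegative with bounded mean, so its Lipschitz constant is bounded in probability. Selection and overlap consistency follow under the original assumptions, without a quadratic approximation of the empirical loss. A counterexample shows that asymptotic normality is false under those assumptions alone. We prove it under a Lindeberg-type condition that is automatic for least squares and quantile losses, and that holds whenever the expansion used in the original argument is valid.

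*Key words and phrases:* Composite loss function, convexity, exact penalty, Lipschitz bound, oracle property, overlap recovery.

## 1. Introduction

Different features of a conditional distribution, such as its mean and its quartiles, can be described by different linear models for the same data. A covariate may have the same effect in some of these models and no effect in others. To exploit such structure, Shin, Fine, and Liu (2016), hereafter SFL, proposed adaptive composite M-estimation (ACME). For independent copies $z_i=(x_i,y_i)$ of $z=(x,y)\in\mathbb R^p\times\mathbb R$, convex losses $L_1,\dots,L_K$, and fixed weights $w_k>0$, it minimizes

$$
Q_n=\sum_{i=1}^n\sum_{k=1}^K w_kL_k(y_i,\alpha_k+x_i^T\beta_k)+n\sum_{k,j}p_{\lambda_{1n}}(|\beta_{kj}|)+n\sum_{k<k'}\sum_j p_{\lambda_{2n}}(|\beta_{k'j}-\beta_{kj}|). \tag{1.1}
$$

Their main result is the oracle property for fixed $p$ and $K$. A $\sqrt n$-consistent local minimizer finds the true zeros and ties with probability tending to one (their Theorem 2). It also has the normal limit of the estimator that is told this structure (their Theorem 3). The route described in their article passes through four lemmas and a theorem on the oracle estimator. It is built on a uniform quadratic expansion of the loss, adapted from Rocha, Wang, and Yu (2009).

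The delicate point in such results is that the zeros and ties must be exact. An expansion with an $o_p(1)$ error cannot by itself distinguish a zero coefficient from a very small one. Fan and Li (2001) handled this for smooth likelihoods by expanding the score. Zou (2006) combined a limit theorem for the criterion with the optimality conditions of least squares. Pairwise differences were treated by Bondell and Reich (2009), and check losses by Wu and Liu (2009) and Jiang, Bondell, and Wang (2014). Fan, Xue, and Zou (2014) reduced the problem to a bound on the subgradient at the oracle estimator, which they verified model by model. Closest to our argument is that of Hejný, Wallin, and Bogdan (2025), who compare an estimator with its projection onto a pattern subspace. They study non-adaptive penalties, and need a remainder whose Lipschitz constant is $o_p(1)$, for which they use empirical process theory.

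For ACME a Lipschitz constant of order $O_p(1)$ is enough, and this follows from convexity and Markov's inequality. The true zeros and ties together define one linear subspace. The slope of the penalty away from it diverges, so moving toward it always lowers the criterion. What remains is a convex problem on the subspace, and the same Lipschitz bound gives the uniformity needed to solve it. We use no optimality conditions, no empirical process theory, no case analysis of tied coefficients, and no separate proof of $\sqrt n$-consistency.

The ingredients are classical. Bounded convex functions are locally Lipschitz (Rockafellar (1970, Section 10)). A penalty steeper than the Lipschitz constant enforces a constraint exactly (Clarke (1983, Proposition 2.4.3)). A convex criterion is controlled by its values on a small sphere (Pollard (1991); Hjort and Pollard (1993)). Our contribution is the way they are combined, and we prove each in the form needed.

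One correction to the original statement is unavoidable. We prove Theorem 2 of SFL under their assumptions A1–A4. Their Theorem 3 is false under A1–A4 alone, since even the oracle estimator can fail to be $\sqrt n$-consistent. We prove it under a further condition, A5, which follows from the conclusion of their Lemma 2(a). Our result therefore covers every case in which their expansion holds. For the $L_1$-$L_2$ and composite quantile losses that they use, A5 follows from A1–A4 and nothing is added.

Section 2 sets out the notation and treats the oracle estimator. Section 3 states the oracle property of ACME. Section 4 gives the counterexample and examines A5, and Section 5 concludes. The proofs are in the Appendix.

## 2. Oracle M-estimator on the Model Subspace

### 2.1. Models and assumptions

Stack all intercepts and slopes in $\gamma\in\mathbb R^d$, $d=K(p+1)$, and put $L(z,\gamma)=\sum_kw_kL_k(y,\alpha_k+x^T\beta_k)$. We write $|\cdot|$ for the Euclidean norm and $B_C=\{u\in\mathbb R^d:|u|<C\}$. The assumptions of SFL are as follows, for each $k$.

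**A1.** The risk $\mathbb EL_k(y,\alpha_k+x^T\beta_k)$ has a unique minimizer $(\alpha_k^0,\beta_k^0)$.

**A2.** The loss is integrable at every parameter value.

**A3.** (a) The loss is almost surely differentiable at $(\alpha_k^0,\beta_k^0)$, and its gradient there is square integrable. (b) The risk is twice differentiable at this point, with a positive definite Hessian.

**A4.** The loss is almost surely convex in $(\alpha_k,\beta_k)$.

As usual for a normal limit, the true value $\gamma^0$ is understood to be interior to the parameter space, which we take to be $\mathbb R^d$. Let $\psi(z)=\nabla L(z,\gamma^0)$ and $J=\mathbb E\psi\psi^T$. The Hessian $H$ of $R(\gamma)=\mathbb EL(z,\gamma)$ at $\gamma^0$ is block diagonal across the models, and so is positive definite.

### 2.2. Distinct parametrization as a subspace

List the penalized quantities $\beta_{kj}$ and $\beta_{k'j}-\beta_{kj}$ as $c_l^T\gamma$, $l=1,\dots,m$, noting that $|c_l|\le\sqrt2$. Define

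$$
\mathcal N=\{l:c_l^T\gamma^0=0\},\qquad S=\{\gamma:c_l^T\gamma=0\text{ for all }l\in\mathcal N\}.
$$

An estimate $\hat\gamma$ has the true sparsity and overlap structure exactly when $\{l:c_l^T\hat\gamma=0\}=\mathcal N$.

The distinct parameter $\theta$ of SFL consists of the intercepts and, for each covariate, one coordinate for each distinct nonzero true effect. Let $M$ be the zero-one matrix that copies each coordinate of $\theta$ into the positions sharing it. Then $M$ has full column rank, its range is $S$, and $\gamma^0=M\theta^0$. The Hessian and score covariance in this parametrization are

$$
\mathcal H=M^THM,\qquad \mathcal J=M^TJM.
$$

An oracle estimator $\hat\theta^o$ is any minimizer of $\sum_iL(z_i,M\theta)$.

### 2.3. Asymptotic properties of the oracle M-estimator

By convexity, the remainder

$$
r(z,h)=L(z,\gamma^0+h)-L(z,\gamma^0)-\psi(z)^Th
$$

is nonnegative and convex in $h$. Taking expectations gives

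$$
h^T\mathbb E\psi\le R(\gamma^0+h)-R(\gamma^0)=\tfrac12h^THh+o(|h|^2)\quad\text{as }h\to0,
$$

which forces $\mathbb E\psi=0$. In the local coordinate $u=\sqrt n(\gamma-\gamma^0)$,

$$
\sum_{i=1}^n\{L(z_i,\gamma^0+u/\sqrt n)-L(z_i,\gamma^0)\}=W_n^Tu+D_n(u), \tag{2.1}
$$

where $W_n=n^{-1/2}\sum_i\psi(z_i)$ and $D_n(u)=\sum_ir(z_i,u/\sqrt n)$. The central limit theorem and the expansion of $R$ give

$$
W_n\xrightarrow{d}N(0,J),\qquad \mathbb ED_n(u)\to\tfrac12u^THu\quad\text{for each }u. \tag{2.2}
$$

**Lemma 1.** *Under* A1–A4, *for every $C>0$, the function $D_n$ is Lipschitz on $B_C$ with a constant that is $O_p(1)$.*

Lemma 1 is all that structure recovery requires of $D_n$. For a normal limit, $D_n(u)$ must also be close to its mean, so that the curvature of the risk is visible in a sample of size $n$. With $\phi(t)=\min(t,t^2)$, the condition for this is as follows.

**A5.** For each $u\in S$, $\ \eta_n(u):=n\,\mathbb E\,\phi\{r(z,u/\sqrt n)\}\to0$.

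To treat the oracle and penalized estimators together, we allow a small linear perturbation. For random vectors $b_n$, put

$$
G_n(u)=(W_n+b_n)^Tu+D_n(u),\qquad U_n=\operatorname*{argmin}_{u\in S}G_n(u). \tag{2.3}
$$

**Theorem 1.** *Suppose that* A1–A5 *hold and $b_n=o_p(1)$. Then $U_n$ is nonempty with probability tending to one, and*

$$
\sup_{u\in U_n}|u+M\mathcal H^{-1}M^TW_n|\xrightarrow{p}0.
$$

The case $b_n=0$ shows that $\sqrt n(\hat\theta^o-\theta^0)=-\mathcal H^{-1}M^TW_n+o_p(1)$. By (2.2), the limit law is $N(0,\mathcal H^{-1}\mathcal J\mathcal H^{-1})$.

## 3. Oracle Property of Adaptive Composite M-estimation

Write (1.1) as $Q_n(\gamma)=\sum_iL(z_i,\gamma)+n\sum_lp_{nl}(|c_l^T\gamma|)$. Let $\lambda$ stand for $\lambda_{1n}$ or $\lambda_{2n}$, according to the type of the $l$th term. SFL take their penalty classes from Fan, Xue, and Zou (2014) and Zou and Li (2008). A folded concave function $p_\lambda$ is nondecreasing and concave on $[0,\infty)$ and differentiable on $(0,\infty)$, with $p_\lambda(0)=0$. For positive constants $a_1$ and $a_2<a$, it satisfies

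$$
p'_\lambda(t)\ge a_1\lambda\quad(0\le t\le a_2\lambda),\qquad p'_\lambda(t)=0\quad(t\ge a\lambda),
$$

where $p'_\lambda(0)=p'_\lambda(0+)$. Let $\tilde\gamma$ be a $\sqrt n$-consistent initial estimator. Throughout this section, each of the two penalties is of one of the following kinds, with the rates required by SFL.

**P1** (folded concave). $p_{nl}=p_\lambda$, with $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

**P2** (one-step folded concave). $p_{nl}(t)=p'_\lambda(|c_l^T\tilde\gamma|)\,t$, with the same rates.

**P3** (weighted $L_1$). $p_{nl}(t)=\lambda g(|c_l^T\tilde\gamma|)\,t$, with $\sqrt n\lambda\to0$ and $n^{(s+1)/2}\lambda\to\infty$. Here $g\ge0$ is continuous on $(0,\infty)$, and $g(t)\ge a_3t^{-s}$ near zero for some $a_3,s>0$. The adaptive lasso has $g(t)=t^{-s}$.

An infinite weight imposes the constraint $c_l^T\gamma=0$, with $\infty\cdot0=0$. Minimizers are always required to have a finite criterion value. By a *$\sqrt n$-consistent local minimizer* we mean an estimator $\hat\gamma=\gamma^0+O_p(n^{-1/2})$ that is a local minimizer with probability tending to one. Put

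$$
V_n(u)=Q_n(\gamma^0+u/\sqrt n)-Q_n(\gamma^0).
$$

**Lemma 2.** *Under* A1–A4, *there is a choice of $b_n=o_p(1)$ in* (2.3) *such that, for every $C>0$, with probability tending to one,*

$$
\{u\in B_C:u\text{ is a local minimizer of }V_n\}=U_n\cap B_C.
$$

*The same holds for the restriction of $V_n$ to $S$.*

Lemma 2 replaces the doubly penalized, possibly nonconvex problem by the convex problem (2.3). Both parts of the oracle property follow from it.

**Theorem 2.** *Under* A1–A4, *every $\sqrt n$-consistent local minimizer $\hat\gamma$ of $Q_n$ satisfies*

$$
P\big(\{l:c_l^T\hat\gamma=0\}=\mathcal N\big)\to1.
$$

Let $\hat\theta=(M^TM)^{-1}M^T\hat\gamma$. This is the vector of distinct estimates, since $\hat\gamma=M\hat\theta$ whenever $\hat\gamma\in S$.

**Theorem 3.** *Under* A1–A5, *$Q_n$ has a $\sqrt n$-consistent local minimizer, and every such minimizer satisfies*

$$
\sqrt n(\hat\theta-\theta^0)=-\mathcal H^{-1}M^TW_n+o_p(1)\xrightarrow{d}N(0,\mathcal H^{-1}\mathcal J\mathcal H^{-1}). \tag{3.1}
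$$

*If the penalties are of kind* P2 *or* P3, *global minimizers exist with probability tending to one, and every choice of them is $\sqrt n$-consistent. All these assertions also hold when $Q_n$ is minimized over $S$ only.*

The last sentence covers the estimator computed with the structure known, which SFL denote by $\hat\theta_{\mathcal A^0}(\mathcal G^0)$. Neither theorem requires a unique minimizer or the presence of at least one overlap.

## 4. The Role of Assumption A5

### 4.1. A counterexample under A1–A4

Take $p=1$ and $K=2$. Let $x$ be uniform on $\{0,1\}$, let $\varepsilon$ be independent of $x$ with density $3t^2/2$ on $(-1,1)$, and let $y=2x+\varepsilon$. Both $x$ and $\varepsilon$ are functions of $y$, so we may define

$$
L_1(y,t)=L_2(y,t)=\varepsilon(y-t)+\varepsilon^{-2}\big(|t-2x|-|\varepsilon|\big)_+ .
$$

This loss is convex in $t$, nonnegative, and zero at $t=y$. It is integrable because $\mathbb E\varepsilon^{-2}=3$. Since $\mathbb E\,\varepsilon^{-2}(|v|-|\varepsilon|)_+=3v^2/2$ for $|v|\le1$, the risk near $(\alpha,\beta)=(0,2)$ equals

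$$
\tfrac35+\tfrac34\{\alpha^2+(\alpha+\beta-2)^2\}.
$$

The gradient of the loss at $(0,2)$ exists almost surely and is the bounded vector $-\varepsilon(1,x)^T$. Thus A1–A4 hold, and the models overlap with $\beta_1^0=\beta_2^0=2$.

Fix $C$. We have $P(\min_i|\varepsilon_i|\le2C/\sqrt n)\le n(2C/\sqrt n)^3\to0$. Outside this event, all the positive-part terms vanish on the ball $|\gamma-\gamma^0|<C/\sqrt n$. The intercepts are not penalized, so on this ball $Q_n$ is affine in $\alpha_1$, with slope $-w_1\sum_i\varepsilon_i\ne0$ almost surely. The ball therefore contains no local minimizer, whatever the penalties, and whether or not the minimization is restricted to $S$.

Hence neither ACME nor the oracle estimator is $\sqrt n$-consistent. This contradicts Lemma 4 and Theorems 1 and 3 of SFL as printed. The fault lies in the quadratic expansion asserted in their Lemma 2, and earlier in Lemma 2 of Rocha, Wang, and Yu (2009). In the example $D_n(u)=0$ with probability tending to one, although $\mathbb ED_n(u)\to u^THu/2$.

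### 4.2. Losses satisfying A5

**Proposition 1.** *Suppose that* A1–A4 *hold.*

(a) A5 *holds if and only if there is a random vector $W$, possibly depending on $n$, such that the left side of* (2.1) *equals $W^Tu+\frac12u^THu+o_p(1)$ for each $u\in S$.*

(b) A5 *holds if each $L_k$ is the squared error loss, a check loss, or a loss for which $L_k(y,\alpha_k+x^T\beta_k)-L_k(y,\alpha_k^0+x^T\beta_k^0)$ is square integrable for all $(\alpha_k,\beta_k)$ near $(\alpha_k^0,\beta_k^0)$.*

By (a), A5 is exactly the conclusion of Lemma 2(a) of SFL, restricted to $S$. It is a truncated form of the variance condition on the remainder in Hjort and Pollard (1993). The last case of (b), and its proof, follow Haberman (1989) and Niemiro (1992). That case includes the Huber, logistic, and hinge losses when $\mathbb E|x|^2<\infty$.

## 5. Concluding Remarks

The proof separates the two parts of the oracle property. Structure recovery is a comparison of slopes, and needs only a first moment of the convex remainder. Normality is a property of the problem on $S$. Under P1 and P2 the proof of Lemma 2 gives $b_n=0$ with probability tending to one. A $\sqrt n$-consistent ACME is then itself an oracle estimator with probability tending to one, even without A5. Pairwise differences play no special part in the argument, which applies to any fixed finite family of penalized linear contrasts. Growing $p$ or $K$ would require a quantitative replacement for Lemma 1.

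## Appendix: Proofs

**Proof of Lemma 1.** Let $T_n$ be the sum of the values of $D_n$ at the vertices of the cube $[-2C,2C]^d$. By (2.2) and Markov's inequality, $T_n=O_p(1)$. By convexity, $0\le D_n\le T_n$ on the cube. Given distinct $u,v\in B_C$, the point $v'=v+C(v-u)/|v-u|$ lies in the cube. Slopes of a convex function increase along a line, so

$$
\frac{D_n(v)-D_n(u)}{|v-u|}\le\frac{D_n(v')-D_n(v)}{C}\le\frac{T_n}{C}.
$$

Exchanging $u$ and $v$ completes the proof. ∎

**Proof of Theorem 1.** Write $G_n(u)=W_n^Tu+\frac12u^THu+\Delta_n(u)$. Fix $u\in S$, and split each summand $r$ of $D_n(u)$ as $r1\{r\le1\}+r1\{r>1\}$. The sum of the first parts has variance at most $\eta_n(u)$, and the sum of the second parts has mean at most $\eta_n(u)$. Thus

$$
\mathbb E|D_n(u)-\mathbb ED_n(u)|\le\eta_n(u)^{1/2}+2\eta_n(u)\to0, \tag{A.1}
$$

and $\Delta_n(u)\to0$ in probability by (2.2).

By Lemma 1, $\Delta_n$ has an $O_p(1)$ Lipschitz constant on $B_C$. The supremum of $|\Delta_n|$ over $S\cap B_C$ exceeds its maximum over a finite $\rho$-net of that set by at most $\rho$ times this constant. Letting $n\to\infty$ and then $\rho\to0$ shows that the supremum is $o_p(1)$, for every $C$.

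Put $u_n^*=-M\mathcal H^{-1}M^TW_n$. This point lies in $S$, is $O_p(1)$, and satisfies $v^T(W_n+Hu_n^*)=0$ for all $v\in S$. Therefore, for fixed $\epsilon>0$,

$$
G_n(u_n^*+v)-G_n(u_n^*)=\tfrac12v^THv+o_p(1)
$$

uniformly over $v\in S$ with $|v|=\epsilon$. With probability tending to one, the left side is positive on this whole sphere, and by convexity also for all $v\in S$ outside it. The continuous function $G_n$ then attains its minimum over $S$, and does so only within distance $\epsilon$ of $u_n^*$. ∎

**Proof of Lemma 2.** *Step 1: the penalties.* Let $\pi_{nl}(t)=np_{nl}(t/\sqrt n)$. We claim that there are $b_n=o_p(1)$ and $\kappa_n\to\infty$ in probability, neither depending on $C$, such that with probability tending to one

$$
V_n(u)=G_n(u)+\sum_{l\in\mathcal N}\pi_{nl}(|c_l^Tu|),\qquad u\in B_C, \tag{A.2}
$$

and each $\pi_{nl}$ with $l\in\mathcal N$ has slope at least $\kappa_n$ on $[0,2C]$.

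If $l\notin\mathcal N$, then for large $n$ the quantity $c_l^T(\gamma^0+u/\sqrt n)$ has constant sign and is bounded away from zero on $B_C$. Also $c_l^T\tilde\gamma\to c_l^T\gamma^0\ne0$ in probability. With probability tending to one, the $l$th term thus contributes nothing to $V_n$ under P1 and P2. Under P3 it contributes

$$
\sqrt n\lambda\, g(|c_l^T\tilde\gamma|)\operatorname{sgn}(c_l^T\gamma^0)\,c_l^Tu,
$$

which is linear in $u$ with an $o_p(1)$ coefficient. Take $b_n^Tu$ to be the sum of these contributions. With (2.1), this gives (A.2).

If $l\in\mathcal N$, then $\sqrt n\,c_l^T\tilde\gamma=O_p(1)$. Under P1 and P2, the argument of $p'_\lambda$ in the slope of $\pi_{nl}$ on $[0,2C]$ is at most $2C/\sqrt n$ and $|c_l^T\tilde\gamma|$, respectively. With probability tending to one it is below $a_2\lambda$, and the slope is at least $a_1\sqrt n\lambda$. Under P3 the slope is at least $a_3n^{(s+1)/2}\lambda\,(1+\sqrt n|c_l^T\tilde\gamma|)^{-s}$ with probability tending to one. These finitely many bounds diverge in probability, and we take $\kappa_n$ to be their minimum.

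*Step 2: comparison of slopes.* The function $\sum_{l\in\mathcal N}|c_l^Te|$ is a norm on $S^\perp$, so it is at least $\delta|e|$ there for some constant $\delta>0$. By Lemma 1, $G_n$ has a Lipschitz constant $\Lambda_n=O_p(1)$ on $B_C$. We work on the event where the claim of Step 1 holds and $\delta\kappa_n>\Lambda_n$, whose probability tends to one.

Write any $u\in B_C\setminus S$ as $u=v+e$, with $v\in S$ and $0\ne e\in S^\perp$. For $0\le t<1$, the point $v+te$ lies in $B_C$, and $c_l^T(v+te)=t\,c_l^Te$ for $l\in\mathcal N$. Hence (A.2) gives

$$
V_n(u)\ge V_n(v+te)+(1-t)(\delta\kappa_n-\Lambda_n)|e|. \tag{A.3}
$$

Taking $t$ close to one shows that $u$ is not a local minimizer. Every local minimizer in $B_C$ thus lies in $S\cap B_C$, where $V_n=G_n$. Since $G_n$ is convex, it belongs to $U_n$.

Conversely, let $u^\circ\in U_n\cap B_C$. For $u\in B_C$ with projection $v$ onto $S$, either $u=v$ or (A.3) applies with $t=0$. In both cases

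$$
V_n(u)\ge V_n(v)=G_n(v)\ge G_n(u^\circ)=V_n(u^\circ),
$$

so $u^\circ$ is a local minimizer. The assertion for the restriction to $S$ needs only the convexity of $G_n$ and the identity $V_n=G_n$ on $S\cap B_C$. ∎

**Proof of Theorem 2.** Let $\hat u=\sqrt n(\hat\gamma-\gamma^0)$. By Lemma 2, for every $C$,

$$
\limsup_nP(\hat u\notin U_n)\le\limsup_nP(|\hat u|\ge C).
$$

Letting $C\to\infty$ gives $P(\hat u\in U_n)\to1$. Since $U_n\subset S$, the contrasts $c_l^T\hat\gamma$ with $l\in\mathcal N$ all vanish with probability tending to one. The others converge in probability to nonzero limits. ∎

**Proof of Theorem 3.** Let $\hat u$ be the point of least norm in the closed convex set $U_n$, or zero if that set is empty. By Theorem 1, $\hat u=O_p(1)$ and $P(\hat u\in U_n)\to1$. Lemma 2, with $C$ arbitrarily large, shows that $\gamma^0+\hat u/\sqrt n$ is a $\sqrt n$-consistent local minimizer.

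For any such minimizer $\hat\gamma$, the preceding proof places $\sqrt n(\hat\gamma-\gamma^0)$ in $U_n$ with probability tending to one. Theorem 1 and (2.2) then give (3.1).

Under P2 and P3, $V_n$ is convex, so its local minimizers are global and form a convex set. By Theorem 1 and Lemma 2, with probability arbitrarily close to one for large $C$ and then large $n$, this set meets $B_C$ exactly in $U_n$, and $\emptyset\ne U_n\subset B_{C-1}$. A segment from $U_n$ to a minimizer outside $B_C$ would contain minimizers in $B_C\setminus B_{C-1}$, which is impossible. The set of global minimizers is therefore $U_n$.

The same arguments apply to minimization over $S$, by the last sentence of Lemma 2. ∎

**Proof of Proposition 1.** (a) Under A5, the expansion holds with $W=W_n$, by (A.1) and (2.2). Conversely, fix $u\in S$, and put $q=u^THu$ and $X_n=r(z,u/\sqrt n)+r(z,-u/\sqrt n)$. Adding the expansions at $u$ and $-u$ gives $D_n(u)+D_n(-u)\to q$ in probability. By independence and bounded convergence, $\{\mathbb E\exp(-X_n)\}^n\to\exp(-q)$, and so $n\,\mathbb E\{1-\exp(-X_n)\}\to q$. Also $n\,\mathbb EX_n\to q$ by (2.2). Since $\phi$ is increasing and $\phi(t)\le3\{t-1+\exp(-t)\}$ for $t\ge0$,

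$$
\eta_n(u)\le3n\,\mathbb E\{X_n-1+\exp(-X_n)\}\to0.
$$

(b) Let $r_k$ be the remainder of the $k$th loss at $u/\sqrt n$, and let $w=\sum_kw_k$. Since $\phi(\sum_kw_kr_k)\le\max(w,w^2)\sum_k\phi(r_k)$, we may treat each loss separately.

For squared error, $r_k=\xi^2/n$, where $\xi$ is the inner product of $(1,x^T)^T$ with the $k$th block of $u$. By A2 and A3(a), $r_k$ is integrable, so $\mathbb E\xi^2<\infty$. Dominated convergence gives $n\,\mathbb E\phi(r_k)=\mathbb E\min(\xi^2,\xi^4/n)\to0$.

For a loss with square integrable increments, $\sqrt n\,r_k$ is square integrable for large $n$. By convexity and A3(a), it decreases to zero almost surely. Dominated convergence gives $n\,\mathbb E\phi(r_k)\le\mathbb E(\sqrt n\,r_k)^2\to0$.

For the check loss at level $\tau\in(0,1)$, the gradient has norm at least $\min(\tau,1-\tau)|x|$, so A3(a) implies $\mathbb E|x|^2<\infty$. This loss is Lipschitz in the linear predictor, so its increments are square integrable and the previous case applies. ∎

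## References

Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* **65**, 169-177.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis.* Wiley, New York.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**, 819-849.

Haberman, S. J. (1989). Concavity and estimation. *Ann. Statist.* **17**, 1631-1661.

Hejný, I., Wallin, J. and Bogdan, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

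Jiang, L., Bondell, H. D. and Wang, H. J. (2014). Interquantile shrinkage and variable selection in quantile regression. *Comput. Statist. Data Anal.* **69**, 208-219.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20**, 1514-1533.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econom. Theory* **7**, 186-199.

Rocha, G., Wang, X. and Yu, B. (2009). Asymptotic distribution and sparsistency for $\ell_1$-penalized parametric M-estimators with applications to linear SVM and logistic regression. arXiv:0908.1940.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press, Princeton.

Shin, S., Fine, J. and Liu, Y. (2016). Adaptive estimation with partially overlapping models. *Statist. Sinica* **26**, 235-253.

Wu, Y. and Liu, Y. (2009). Variable selection in quantile regression. *Statist. Sinica* **19**, 801-817.

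Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**, 1509-1533.
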